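# Positive Definiteness in Sparse Kernel Regression: Faster Rates and Their Nyström Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel regression is the Lasso with a kernel matrix as its design. We ask whether the Lasso gains anything from this design being positive semidefinite, and show that it gains a polynomial factor for every bounded kernel. The slow rate improves from $(\log n/n)^{1/2}$ to $(\log n)^{1/3}n^{-2/3}$. For an $s$-sparse target with restricted eigenvalue constant $\beta$, the factor $\beta^2s\log n$ in the fast rate is replaced by its square root. Both bounds are sharp, including the logarithms. We then consider unseen data, with a target whose coefficient density lies in the unit ball of $L^p$, $1<p\le2$. With $n$ labels, $N$ inputs and $m$ Nyström landmarks, the minimax risk for the worst kernel has exact order
$$q^{1/3}n^{-2/3}+n^{-1/2}N^{-1/q}+m^{-1-2/q},\qquad q=p/(p-1).$$
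In particular, unlabeled data improve the rate precisely when $p<6/5$.

## Introduction

Sparse kernel regression fits a combination of kernel functions centered at the data and penalizes the $\ell_1$ norm of the coefficients. To avoid forming the kernel matrix, Xu et al. (2015) combined it with the Nyström method (Williams and Seeger 2001), and they bounded the coefficient error under a restricted eigenvalue condition. Their recovery argument treats the kernel matrix like any other design. For general designs, the prediction error of the Lasso obeys a slow rate $\sqrt{\log n/n}$ (Massart and Meynet 2010) and a fast rate $\beta^2s\log n/n$ (Bickel, Ritov, and Tsybakov 2009). Symmetry and bounded entries do not improve the slow rate, because a symmetric Hadamard design gives the Gaussian sequence model, where this rate is minimax (Donoho and Johnstone 1994).

Better bounds are known under further assumptions. Van de Geer and Lederer (2013) improve both rates under an entropy condition on the convex hull of the columns. Dalalyan, Hebiri, and Lederer (2017) do so when all columns lie near the span of a few. Learning rates for coefficient regularization likewise rest on covering numbers, obtained from the smoothness of the kernel and the input dimension (Shi, Feng, and Zhou 2011; Shi et al. 2019). When the target has a coefficient density in $L^2$, kernel ridge regression attains $n^{-2/3}$ for every bounded kernel, and about $n^{1/3}\log n$ landmarks preserve this rate (Caponnetto and De Vito 2007; Rudi, Camoriano, and Rosasco 2015). Densities in $L^p$ have been studied for general feature functions (Celentano, Misiakiewicz, and Montanari 2021; Chen, Long, and Wu 2023). In that generality the rate $n^{-1/2}$ cannot be beaten even for $p=2$, since the class can be the unit ball of any bounded kernel.

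This paper determines what positive semidefiniteness alone is worth. Our starting point is that the columns of a bounded kernel matrix always lie within normalized distance $r^{-1/2}$ of an $r$-dimensional subspace. Combined with the projection argument of Dalalyan, Hebiri, and Lederer (2017), this improves both rates with no assumption on smoothness, dimension or spectrum. We construct kernels on which neither new rate can be improved. For random designs we find the exact trade-off among labels, unlabeled inputs and landmarks. The rate $n^{-2/3}$ extends from $p=2$ down to $p=6/5$, and to every $p>1$ with enough unlabeled data. The Nyström Lasso attains these rates up to logarithms, whereas ridge regression and all other linear estimators are polynomially slower for $p<2$.

## Sparse Kernel Regression with Landmarks

Let $\kappa$ be a measurable positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, assumed separable, and put $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. We have inputs $\mathbf x_1,\dots,\mathbf x_N$. The first $n\ge2$ of them carry labels
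$$y_i=f_*(\mathbf x_i)+\sigma\xi_i,$$
where $\xi\sim\mathcal N(0,\mathbf I_n)$ is independent of the inputs.

Choose $m$ inputs as landmarks, and let $P$ be the orthogonal projection of $\mathcal H$ onto the span of their features. The Nyström matrix is $\widehat{\mathbf K}=[\langle P\phi(\mathbf x_i),P\phi(\mathbf x_j)\rangle]_{n\times N}$, and it is determined by $Nm$ kernel evaluations. We study
$$\widehat\alpha\in\arg\min_{\alpha\in\mathbb R^N}\frac1{2n}\|\mathbf y-\widehat{\mathbf K}\alpha\|_2^2+\lambda\|\alpha\|_1,\qquad \widehat f=\sum_{j=1}^N\widehat\alpha_jP\phi(\mathbf x_j).\tag{1}$$
For $N=n$ this is the estimator of Xu et al. (2015) without its ridge term. If in addition every input is a landmark, then $\widehat{\mathbf K}$ equals $\mathbf K=[\kappa(\mathbf x_i,\mathbf x_j)]_{n\times n}$, and (1) is the exact kernel Lasso.

For lower bounds we use a wider class. An *$m$-landmark estimator* selects at most $m$ inputs without looking at the labels. It then uses all the data to output any function in the span of their features. It may be randomized and may evaluate $\kappa$ without limit.

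## Main Results

For $\mathbf z\in\mathbb R^n$ we write $\|\mathbf z\|_n^2=\|\mathbf z\|_2^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$. For a function $f$ we put $Sf=(f(\mathbf x_i))_{i\le n}$ and $\|f\|_n=\|Sf\|_n$. The symbols $c,C,n_0$ and the constants in $\lesssim$ and $\asymp$ are universal. We set $\ell=\log(2nN)$.

We begin with a fixed design, where $N=n$ and $Sf_*=\mathbf K\alpha_*$. Let $J$ be the support of $\alpha_*$ and $s=|J|$. As in Xu et al. (2015), let $\delta$ be the spectral norm of $\mathbf K-\widehat{\mathbf K}$, and let $\beta=\beta(J)$ be the least constant such that
$$\|h_J\|_2\le\beta\|\mathbf Kh\|_n\quad\text{whenever}\quad\|h_{J^c}\|_1\le4\|h_J\|_1 .$$

**Theorem 1** *For any kernel matrix and any fixed landmarks, each of the following bounds for (1) holds with probability at least $1-2/n$.*

*(a) If $\|\alpha_*\|_1\le R$ and $\lambda^3=\sigma^4\ell/(Rn^2)$, then*
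$$\|\widehat f-f_*\|_n^2\le19\Big(\frac{\sigma^4R^2\ell}{n^2}\Big)^{1/3}+\frac{4\sigma^2\ell}n+\frac{\delta R^2}n .$$

*(b) If $0<\beta<\infty$, $\delta\le n/(64s\beta^2)$ and $\lambda^2=\sigma^2\sqrt\ell/(n\beta\sqrt s)$, then*
$$\|\widehat f-f_*\|_n^2\le\frac{68\,\sigma^2\beta\sqrt{s\ell}}n+\frac{4\sigma^2\ell}n+\frac{\delta\|\alpha_*\|_1^2}n .$$

*Moreover, $m$ landmarks drawn uniformly with replacement give $\mathbb E\,\delta/n\le5\log(2m+1)/m$.*

**Remark.** The value of $\lambda$ in (a) does not depend on the kernel. The classical counterpart of (b) is $\sigma^2\tau_+^2\beta^2s\ell/n$, where $\tau_+$ is the largest $\|\cdot\|_n$ norm of a column. When $\tau_+$ is of order one, (b) takes the square root of the factor $\beta^2s\ell$.

We do not use the bound $\delta\lesssim\lambda_{k+1}(\mathbf K)\sqrt{n/m}\log n$ in Theorem 3 of Xu et al. (2015), because it fails on a standard example (see Gittens 2011). The matrix $(\mathbf I+\mathbf{11}^\top)/2$ has second eigenvalue $1/2$ and, for $n$ a power of two, a perfectly incoherent eigenbasis. Yet any $m<n$ distinct landmarks give $\delta=(n+1)/(2m+2)$.

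The next two theorems show that Theorem 1 is sharp in the worst case over kernels.

**Theorem 2** *(a) Let $n\ge n_0$ and $\log n/\sqrt n\le R/\sigma\le\sqrt n$. There is a kernel matrix on which every estimator satisfies*
$$\sup_{\|\alpha_*\|_1\le R}\mathbb E\|\widehat f-f_*\|_n^2\ge c\Big(\frac{\sigma^4R^2\log n}{n^2}\Big)^{1/3}.$$
*(b) For $m\le n/2$, there is a kernel matrix on which this supremum is at least $R^2/(8m)$ for every $m$-landmark estimator.*

For fixed $R$ and $\sigma$, the number of landmarks needed for the optimal rate is therefore $n^{2/3}$, up to logarithms.

**Theorem 3** *Let $n\ge n_0$, $s\ge1$ and $C(s+\sqrt{\log n})\le b\le\sqrt{n/s}$. There are a kernel matrix and an $s$-sparse $\alpha_*$ with $\beta\le b$ for which the following holds with probability at least $1/2$. For all $\lambda>0$ simultaneously, the exact kernel Lasso has*
$$\|\widehat f-f_*\|_n^2\ge\frac{c\,\sigma^2b\sqrt{s\log n}}n .$$

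We now turn to unseen data. Let $\sigma=1$, let the inputs be independent draws from an unknown distribution $\rho$, and write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. The population version of a coefficient constraint is
$$f_*=\int g(\mathbf x)\phi(\mathbf x)\,d\rho(\mathbf x),\qquad\|g\|_{L^p(\rho)}\le1,\tag{2}$$
where $1<p\le2$. Smaller $p$ allows more concentrated coefficients. Put $q=p/(p-1)$ and define
$$\mathcal R_p(n,N,m)=\sup_\kappa\ \inf_{\widehat f}\ \sup_{\rho,\,g}\ \mathbb E\|\widehat f-f_*\|_\rho^2,$$
where the infimum is over $m$-landmark estimators.

**Theorem 4** *For $2\le q\le\sqrt n$, $n\le N$ and $1\le m\le N$,*
$$\mathcal R_p(n,N,m)\asymp q^{1/3}n^{-2/3}+n^{-1/2}N^{-1/q}+m^{-1-2/q}.$$
*The first two terms are lower bounds for arbitrary estimators. The upper bound is attained by a convex program.*

**Remark.** Fix $p$. Without unlabeled data and without a limit on landmarks, the minimax rate is
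$$n^{-\min\{2/3,\ 3/2-1/p\}},$$
which changes regime at $p=6/5$. For every $p\in(1,2]$, the rate $n^{-2/3}$ is attainable exactly when $N$ is at least of order $n^{q/6}$ and $m$ is at least of order $n^{2q/(3q+6)}$. The landmark requirement grows from $n^{1/3}$ at $p=2$ to $n^{1/2}$ at $p=6/5$, and approaches $n^{2/3}$ as $p\to1$.

Our last result compares the Lasso with linear methods in this setting.

**Theorem 5** *Assume the conditions of Theorem 4.*

*(a) Let $m\ge\sqrt n$ and take $\mathbf x_1,\dots,\mathbf x_m$ as landmarks. Put $t_0=n^{-2/3}+n^{-1/2}N^{-1/q}$ and $\lambda=1/(n\sqrt{t_0})$. With probability at least $0.9-2/n$, the estimator (1) satisfies*
$$\|\widehat f-f_*\|_\rho^2\le C\ell^3\,(t_0+m^{-1-2/q}).$$

*(b) There are $\kappa$ and $\rho$ such that every estimator that is linear in $\mathbf y$ has worst-case risk at least $c\,n^{-(q+2)/(2q+2)}$ over (2), even if it knows $\rho$.*

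At $p=6/5$, for example, linear estimators cannot beat $n^{-4/7}$, while the Lasso with $\sqrt n$ landmarks attains $n^{-2/3}$ up to logarithms.

## Analysis

We prove the theorems in order. Lemma 1 drives all the upper bounds, and one configuration of hypercubes drives the main lower bounds.

### Proof of Theorem 1

**Lemma 1** *For $r>0$, let $\Pi$ project $\mathbb R^n$ onto the eigenvectors of $\mathbf K$ with eigenvalue above $n/r$. Then $\operatorname{rank}\Pi\le r$, and every $f\in\mathcal H$ satisfies*
$$\|(\mathbf I-\Pi)Sf\|_n^2\le\|f\|_{\mathcal H}^2/r .$$
*In addition, $\Pi Sf=\mathbf K\alpha$ for some $\alpha$ with $\|\alpha\|_1\le\sqrt r\,\|f\|_{\mathcal H}$.*

*Proof.* The rank bound follows from $\operatorname{tr}\mathbf K\le n$. Since $SS^*=\mathbf K$, we have $\|(\mathbf I-\Pi)S\|^2=\|(\mathbf I-\Pi)\mathbf K\|\le n/r$ in operator norm. Likewise $\|\mathbf K^\dagger\Pi S\|^2=\|\mathbf K^\dagger\Pi\|\le r/n$. Take $\alpha=\mathbf K^\dagger\Pi Sf$ and use $\|\alpha\|_1\le\sqrt n\|\alpha\|_2$. ∎

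Each column of $\widehat{\mathbf K}$ is $Sf$ for some $f$ in the unit ball of $\mathcal H$, so Lemma 1 applies to all columns at once. The next lemma splits the noise as in Dalalyan, Hebiri, and Lederer (2017), and uses first-order optimality as in Koltchinskii, Lounici, and Tsybakov (2011).

**Lemma 2** *Fix the inputs, the landmarks and $\lambda>0$, and put*
$$\nu=\frac{\sigma^2\sqrt{8\ell}}{n\lambda}+\sigma\sqrt{\frac{2\ell}n}.$$
*With probability at least $1-2/n$, for all $\alpha\in\mathbb R^N$ and $h=\widehat\alpha-\alpha$,*
$$\|\widehat f-f_*\|_n^2\le\|\widehat{\mathbf K}\alpha-Sf_*\|_n^2+2\nu\|\widehat{\mathbf K}h\|_n-\|\widehat{\mathbf K}h\|_n^2+\lambda\big(\|h\|_1+2\|\alpha\|_1-2\|\widehat\alpha\|_1\big),\tag{3}$$
*and consequently*
$$\|\widehat f-f_*\|_n^2+\lambda\|\widehat\alpha\|_1\le\|\widehat{\mathbf K}\alpha-Sf_*\|_n^2+\nu^2+3\lambda\|\alpha\|_1.\tag{4}$$

*Proof.* Apply Lemma 1 with $r=8\sigma^2\ell/(n\lambda^2)$. For each column, $\sigma\langle(\mathbf I-\Pi)\xi,\widehat{\mathbf K}_{*,j}\rangle_n$ is centered Gaussian with variance at most $\sigma^2/(nr)=\lambda^2/(8\ell)$. All $N$ of these variables lie in $[-\lambda/2,\lambda/2]$ except with probability $2Ne^{-\ell}=1/n$. By Gaussian concentration, $\|\Pi\xi\|_2\le\sqrt r+\sqrt{2\ell}$ except with probability $e^{-\ell}\le1/n$. On both events,
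$$\sigma\langle\xi,\widehat{\mathbf K}h\rangle_n\le\nu\|\widehat{\mathbf K}h\|_n+\tfrac\lambda2\|h\|_1 .$$
Optimality of $\widehat\alpha$ gives $\langle\widehat{\mathbf K}\widehat\alpha-\mathbf y,\widehat{\mathbf K}h\rangle_n\le\lambda(\|\alpha\|_1-\|\widehat\alpha\|_1)$. We obtain (3) by adding these inequalities and using
$$2\langle\widehat{\mathbf K}\widehat\alpha-Sf_*,\widehat{\mathbf K}h\rangle_n=\|\widehat f-f_*\|_n^2+\|\widehat{\mathbf K}h\|_n^2-\|\widehat{\mathbf K}\alpha-Sf_*\|_n^2 .$$
Then (4) follows from $2\nu z-z^2\le\nu^2$ and $\|h\|_1\le\|\alpha\|_1+\|\widehat\alpha\|_1$. ∎

The matrix $\Delta=\mathbf K-\widehat{\mathbf K}$ is positive semidefinite with diagonal at most one. Hence for every $h$,
$$\|\Delta h\|_n^2\le\frac\delta n\,h^\top\Delta h\le\frac\delta n\|h\|_1^2.\tag{5}$$
Part (a) follows from (4) with $\alpha=\alpha_*$, from (5), and from $\nu^2\le16\sigma^4\ell/(n\lambda)^2+4\sigma^2\ell/n$.

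For part (b), take $\alpha=\alpha_*$ in (3). The last term is at most $\lambda(3\|h_J\|_1-\|h_{J^c}\|_1)$. If this is positive, then $h$ lies in the cone defining $\beta$, and $\|h\|_1\le4\sqrt s\|h_J\|_2$. In that case (5) gives
$$\|\widehat{\mathbf K}h\|_n\ge\Big(\frac1\beta-4\sqrt{s\delta/n}\Big)\|h_J\|_2\ge\frac{\|h_J\|_2}{2\beta}.$$
So in either case the last term of (3) is at most $6\lambda\beta\sqrt s\,\|\widehat{\mathbf K}h\|_n$, and
$$\|\widehat f-f_*\|_n^2\le\delta\|\alpha_*\|_1^2/n+(\nu+3\lambda\beta\sqrt s)^2 .$$
Substituting $\lambda$ proves (b), since $2(3+\sqrt8)^2<68$.

To bound $\delta$ we use a version of a known covariance estimate (Bach 2013; Rudi, Camoriano, and Rosasco 2015).

**Lemma 3** *For independent $\mathbf x_1,\dots,\mathbf x_j\sim\rho$, let*
$$D_j=\sup_{\|f\|_{\mathcal H}\le1}\Big(\|f\|_\rho^2-\frac2j\sum_{i\le j}f(\mathbf x_i)^2\Big).$$
*Then $\mathbb ED_j\le5\log(2j+1)/j$.*

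*Proof.* Let $A_i=\phi(\mathbf x_i)\otimes\phi(\mathbf x_i)$, let $A_i'$ be independent copies, and let $\epsilon_i$ be independent uniform signs. Jensen's inequality and random swapping of $A_i$ with $A_i'$ give $j\,\mathbb ED_j\le\mathbb E\lambda_{\max}(Z)$, where
$$Z=\sum_i\Big(\tfrac32\epsilon_i(A_i'-A_i)-\tfrac12(A_i+A_i')\Big).$$
Here we condition on both samples and regard $Z$ as a matrix of size $2j+1$, padded with zeros so that $\lambda_{\max}(Z)\ge0$.

For fixed symmetric matrices $H$ and $B_i$, Corollary 3.3 and Lemma 4.3 of Tropp (2012) give
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_i\epsilon_iB_i\Big)\le\operatorname{tr}\exp\Big(H+\tfrac12\sum_iB_i^2\Big).$$
Take $B_i=(A_i'-A_i)/3$ and $H=-\sum_i(A_i+A_i')/9$. Since $A_i^2\preceq A_i$, we have $\frac12B_i^2\preceq(A_i+A_i')/9$. Thus $\mathbb E\operatorname{tr}e^{2Z/9}\le2j+1$, and Jensen's inequality finishes the proof. ∎

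Let $\rho$ be uniform on the $n$ inputs. Then $\delta/n=\|S(I-P)\|^2/n$ is the supremum of $\|f\|_\rho^2$ over functions in the unit ball that vanish at the landmarks. This is at most $D_m$ for the landmark sample, which completes the proof of Theorem 1.

### Proof of Theorem 2

We use the following form of Assouad's lemma (Tsybakov 2009).

**Lemma 4** *Let the inputs be drawn independently from $\rho$, or let the labeled inputs be fixed with empirical distribution $\rho$. Let $\psi_1,\dots,\psi_M$ be orthonormal in $L^2(\rho)$. Suppose $f_*=a\sum_j\theta_j\psi_j$, with $\theta$ uniform on $\{\pm1\}^M$ and $0<a\le\sigma/(2\sqrt n)$. Then every estimator has $\mathbb E\|\widehat f-f_*\|_\rho^2\ge Ma^2/4$.*

*Proof.* Flipping one sign changes the law of the data by Kullback–Leibler divergence $2na^2/\sigma^2\le1/2$, hence by total variation at most $1/2$. So the sign of the coefficient of $\widehat f$ along $\psi_j$ differs from $\theta_j$ with probability at least $1/4$. Each such mistake costs at least $a^2$. ∎

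For integers $B,k\ge1$, split $\mathbb R^M$, $M=Bk$, into $B$ blocks of $k$ coordinates. Let $\mathcal Q$ consist of the $B2^k$ unit vectors that equal $\pm1/\sqrt k$ in each coordinate of one block and vanish elsewhere. A uniform $\omega\in\mathcal Q$ has mean zero and covariance $\mathbf I/M$. For $\theta\in\{\pm1\}^M$, let $\mathcal Q_\theta$ be the $B$ points of $\mathcal Q$ whose nonzero coordinates have the signs of $\theta$. Then
$$\frac1B\sum_{\omega\in\mathcal Q_\theta}\omega=\frac{\theta}{B\sqrt k}=\frac{\sqrt k}M\,\theta.\tag{6}$$

For part (a), take the linear kernel and set
$$k=\lfloor\tfrac14\log_2n\rfloor,\qquad M_0=(4R^2kn/\sigma^2)^{1/3},\qquad B=\lceil M_0/k\rceil.$$
The assumptions give $M_0\ge k$, hence $M_0\le M\le2M_0$. They also give $B2^k\le n$. Repeat the points of $\mathcal Q$ equally often so that they fill a fraction $\zeta\ge1/2$ of the inputs, and let the remaining inputs be zero. The functions $\psi_j(\mathbf x)=\sqrt{M/\zeta}\,x_j$ are orthonormal for the empirical distribution.

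Let $\alpha_*$ place weight $R/B$ on one copy of each point of $\mathcal Q_\theta$. By (6), $f_*$ has the form in Lemma 4 with $a=R\sqrt{\zeta k}/M^{3/2}\le\sigma/(2\sqrt n)$. The risk is therefore at least $R^2k/(32M_0^2)$, which proves (a).

For part (b), use the linear kernel on $2m$ orthonormal vectors, each repeated at least $n/(4m)$ times. Let $\alpha_*$ place weight $R$ on one copy of a uniformly random vector among them. With probability at least $1/2$, no landmark is a copy of this vector. Then $\widehat f$ vanishes on all its copies, and the loss is at least $R^2/(4m)$.

### Proof of Theorem 3

Lower bounds that hold for every $\lambda$ are known for other designs (Dalalyan, Hebiri, and Lederer 2017; Zhang, Wainwright, and Jordan 2017). Our last step is a noise barrier argument in the sense of Bellec (2018). The work lies in obtaining a positive semidefinite design with the right $\beta$.

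**Construction.** Put
$$k=\lfloor\tfrac14\log_2n\rfloor,\qquad B=\Big\lfloor\frac{b\sqrt s}{612\sqrt k}\Big\rfloor,\qquad M=Bk,\qquad\varepsilon^2=\frac1{B\sqrt k}.$$
For large $C$ and $n_0$ we have $b\ge288s$, $B\ge200$, $B2^k\le n/4$ and $M\asymp b\sqrt{s\log n}$.

Let $\mathbf v,\mathbf u,\mathbf e_1,\dots,\mathbf e_s$ be orthonormal and orthogonal to the space $\mathbb R^M$ containing $\mathcal Q$. Let $\bar{\mathbf e}$ be the average of the $\mathbf e_j$. The inputs indexed by $J=\{1,\dots,s\}$ are $\mathbf v+\mathbf e_j-\bar{\mathbf e}$. We add three groups:

1. the points $\mathbf v+\varepsilon\mathbf u+\omega$, for $\omega\in\mathcal Q$;
2. the point $\varepsilon\mathbf u/8$;
3. the points $\mathbf e_j/(8\sqrt s)$, for $j\le s$.

Within each group, repeat the points equally often so that the group has between $n/8$ and $n/4$ members. The remaining inputs are zero. The kernel is $\langle\mathbf x,\mathbf x'\rangle/3$, whose diagonal is at most one.

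**The restricted eigenvalue constant.** For $h\in\mathbb R^n$, put $F=\|\mathbf Kh\|_n$ and $\mathbf w=\sum_ih_i\mathbf x_i$. Write $w_v,w_u,w_j$ for the coordinates of $\mathbf w$ along $\mathbf v,\mathbf u,\mathbf e_j$. Since $\langle\mathbf x_i,\mathbf w\rangle=3(\mathbf Kh)_i$, the root mean square of $\langle\mathbf x_i,\mathbf w\rangle$ over each group is at most $9F$. The three groups therefore give
$$|w_v+\varepsilon w_u|\le9F,\qquad\varepsilon|w_u|\le72F,\qquad\Big(\sum_{j\le s}w_j^2\Big)^{1/2}\le72sF.$$
The first two bounds imply $|w_v-w_u/\varepsilon|\le153\varepsilon^{-2}F$.

Let $H=\sum_{j\in J}h_j$. Let $c_0$ be the sum of $h$ over the second group, and $c_j$ its sum over the copies of $\mathbf e_j/(8\sqrt s)$. Reading off the coordinates of $\mathbf w$ gives
$$H=w_v-\frac{w_u}\varepsilon+\frac{c_0}8,\qquad h_j=w_j+\frac Hs-\frac{c_j}{8\sqrt s}\quad(j\in J).$$
Consequently, for every $h$,
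$$\|h_J\|_2\le\Big(72s+\frac{153B\sqrt k}{\sqrt s}\Big)F+\frac{\|h_{J^c}\|_1}{8\sqrt s}\le\frac b2F+\frac{\|h_{J^c}\|_1}{8\sqrt s}.\tag{7}$$
On the cone defining $\beta$, the last term is at most $\|h_J\|_2/2$. Hence $\beta\le b$.

**Accurate solutions are positive on $J$.** Let $\alpha_*$ equal $A>0$ on $J$ and zero elsewhere. Suppose that a solution for some $\lambda>0$ satisfies
$$\|\mathbf Kh\|_2<\sigma\sqrt M/7,\qquad h=\widehat\alpha-\alpha_*.\tag{8}$$
A Lasso solution has the least $\ell_1$ norm among vectors with the same fit. Thus $\|\widehat\alpha\|_1\le\|\alpha_*\|_1+\|\mathbf K^\dagger\mathbf Kh\|_1$. By (8), it follows that $\|h_{J^c}\|_1\le\|h_J\|_1+\Lambda$, where $\Lambda$ depends only on $\mathbf K$, $M$ and $\sigma$. Inserting this in (7) bounds $\|h_J\|_2$ by a number independent of $A$, $\lambda$ and $\xi$. Fix $A$ larger than this number. Then (8) forces $\widehat\alpha_j>0$ for all $j\in J$.

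**Such solutions fit the noise.** Under (8), the optimality conditions say that $\mathbf z=\mathbf K(\mathbf y-\mathbf K\widehat\alpha)/(n\lambda)$ has $\|\mathbf z\|_\infty\le1$ and equals one on $J$.

For $\theta\in\{\pm1\}^M$, let $h^\theta$ equal $-1/s$ on $J$, equal $1/B$ on one copy of each $\mathbf v+\varepsilon\mathbf u+\omega$ with $\omega\in\mathcal Q_\theta$, and vanish elsewhere. Then $\mathbf z^\top h^\theta\le0$. By (6), $\sum_ih_i^\theta\mathbf x_i=\varepsilon\mathbf u+\varepsilon^2\theta$. So $\mathbf Kh^\theta=\varepsilon^2\mathbf d^\theta/3$, where $\mathbf d^\theta$ equals $1+\langle\theta,\omega\rangle$ on the first group, $1/8$ on the second, and zero elsewhere.

Let $L$ be the size of the first group. Then $\|\mathbf d^\theta\|_2^2\le2L+n/256\le n$. The inequality $\mathbf z^\top h^\theta\le0$ and (8) now give
$$\xi^\top\mathbf d^\theta\le(\mathbf Kh)^\top\mathbf d^\theta/\sigma<\sqrt{nM}/7\qquad\text{for all }\theta.\tag{9}$$

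On the other hand, $\max_\theta\xi^\top\mathbf d^\theta=G_0+\sum_{j=1}^M|G_j|$. The $G_j$ are independent centered Gaussians, with $\operatorname{Var}G_0\le L+n/256$ and $\operatorname{Var}G_j=L/M$ for $j\ge1$. This maximum has mean $\sqrt{2LM/\pi}\ge0.28\sqrt{nM}$ and variance at most $n$. Since $M\ge200$, Chebyshev's inequality shows that (9) fails with probability at least $1/2$. On that event no $\lambda$ satisfies (8), and the loss is at least $\sigma^2M/(49n)$.

### Proof of Theorem 4

We first approximate the target by a combination of sampled features. The rate in the next lemma is the known one for $L^p$ densities (see Chen, Long, and Wu 2023).

**Lemma 5** *Under (2), $f_*=\sum_{j\le N}\alpha_j^0\phi(\mathbf x_j)+v^0$, where*
$$\mathbb E\|\alpha^0\|_1\le1,\qquad\mathbb E\|\alpha^0\|_p^2\le2N^{-2/q},\qquad\mathbb E\|v^0\|_{\mathcal H}^2\le2N^{-2/q}.$$

*Proof.* Put $T=N^{1/p}$, $\bar g=g\mathbf 1\{|g|\le T\}$ and $\alpha_j^0=\bar g(\mathbf x_j)/N$. The first bound is immediate.

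The average $U=N^{-1}\sum_j|\bar g(\mathbf x_j)|^p$ has $\mathbb EU^2\le1+T^p/N=2$. The second bound follows because $\|\alpha^0\|_p^2=N^{-2/q}U^{2/p}$.

Finally, $\|\mathbb Ev^0\|_{\mathcal H}\le\mathbb E|g-\bar g|\le T^{1-p}=N^{-1/q}$, and the variance of $v^0$ is at most $\mathbb E\bar g^2/N\le T^{2-p}/N=N^{-2/q}$. ∎

**The landmarks.** Draw $m'$ uniformly from $\{\lceil m/2\rceil,\dots,m\}$ and use $\mathbf x_1,\dots,\mathbf x_{m'}$ as landmarks. The random count removes a logarithm, through the telescoping argument of online least squares (Cesa-Bianchi, Long, and Warmuth 1996).

Let $f_j$ be the residual of $f_*$ after projection on the first $j$ features, extending the input sequence if needed. Then
$$\|f_{j+1}\|_{\mathcal H}^2\le\|f_j-f_j(\mathbf x_{j+1})\phi(\mathbf x_{j+1})\|_{\mathcal H}^2\le\|f_j\|_{\mathcal H}^2-f_j(\mathbf x_{j+1})^2 .$$
The last term has expectation $\mathbb E\|f_j\|_\rho^2$. Also $\mathbb E\|f_j\|_n^2\le\mathbb E\|f_j\|_\rho^2$, because $f_j$ vanishes at the first $j$ inputs and is independent of the others. Summing over $j$ and applying Lemma 5 to $\lceil m/2\rceil$ inputs gives
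$$\mathbb E\|Pf_*-f_*\|_n^2\le\frac2m\,\mathbb E\|f_{\lceil m/2\rceil}\|_{\mathcal H}^2\le8m^{-1-2/q}.\tag{10}$$

**The estimator.** We add a dense component to the coefficient expansion, as in the lava estimator of Chernozhukov, Hansen, and Liao (2017). For $\alpha\in\mathbb R^N$ and $v\in P\mathcal H$, put
$$f=\sum_j\alpha_jP\phi(\mathbf x_j)+v,\qquad\Gamma^2=N^{2/q}\big(\|\alpha\|_p^2+\|v\|_{\mathcal H}^2\big).$$
Let $t=q^{1/3}n^{-2/3}+n^{-1/2}N^{-1/q}$. We minimize
$$\|\mathbf y-Sf\|_n^2+t\,\Gamma^2\quad\text{subject to}\quad\|f\|_{\mathcal H}\le1,$$
and write $\widehat f,\widehat\Gamma$ for the values at the minimizer.

**The upper bound.** The pair $(\alpha^0,Pv^0)$ represents $f^0=Pf_*$, and it is feasible because $\|f_*\|_{\mathcal H}\le1$. By Lemma 5, its penalty satisfies $\mathbb E\Gamma_0^2\le4$. First-order optimality gives
$$\|\widehat f-f_*\|_n^2+\|\widehat f-f^0\|_n^2+t\widehat\Gamma^2\le\|f^0-f_*\|_n^2+t\Gamma_0^2+2\langle\xi,S(\widehat f-f^0)\rangle_n.\tag{11}$$

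Take $\Pi$ from Lemma 1 with $r=nt$, so that $\mathbb E\|\Pi\xi\|_n^2\le t$. Define
$$u=\frac1nS^*(\mathbf I-\Pi)\xi,\qquad W^2=\Big(\frac1N\sum_j|\langle u,P\phi(\mathbf x_j)\rangle|^q\Big)^{2/q}+N^{-2/q}\|u\|_{\mathcal H}^2 .$$
Hölder's inequality gives $|\langle u,f\rangle|\le W\Gamma$ for every pair $(\alpha,v)$. The last term of (11) is thus at most
$$\|\Pi\xi\|_n^2+\|\widehat f-f^0\|_n^2+t\widehat\Gamma^2+t\Gamma_0^2+2W^2/t .$$

Given the inputs, each $\langle u,P\phi(\mathbf x_j)\rangle$ is centered Gaussian with variance at most $1/(nr)$, and $\mathbb E\|u\|_{\mathcal H}^2\le\operatorname{tr}\mathbf K/n^2\le1/n$. A standard Gaussian $G$ has $(\mathbb E|G|^q)^{2/q}\le q$. By Jensen's inequality,
$$\mathbb EW^2\le\frac q{n^2t}+\frac{N^{-2/q}}n\le2t^2 .$$
Together with (10) and (11), this yields $\mathbb E\|\widehat f-f_*\|_n^2\le8m^{-1-2/q}+13t$.

Since $\|\widehat f-f_*\|_{\mathcal H}\le2$, we have $\|\widehat f-f_*\|_\rho^2\le2\|\widehat f-f_*\|_n^2+4D_n$. Lemma 3 gives $\mathbb ED_n\lesssim t$, which proves the upper bound.

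**The lower bounds.** It suffices to obtain each term separately. All three constructions use the linear kernel on a Euclidean unit ball.

*Labels.* Let $k=\lfloor q\rfloor$ and $B=\lceil(n/k^2)^{1/3}\rceil$. Since $k\le\sqrt n$, we have $(nk)^{1/3}\le M\le2(nk)^{1/3}$. Let $\rho$ be uniform on $\mathcal Q$, and let $g$ equal $2^{k-1}$ on $\mathcal Q_\theta$ and zero elsewhere. Then $\|g\|_{L^p(\rho)}=2^{k/q-1}\le1$. By (6), Lemma 4 applies with $\psi_j(\mathbf x)=\sqrt Mx_j$ and $a=\sqrt k/(2M^{3/2})$. The risk is at least $k/(16M^2)\ge k^{1/3}n^{-2/3}/64$.

*Inputs.* Put $\eta=1/(2N)$. We may assume $\sqrt n\,\eta^{1/q}\ge1$, since otherwise the second term is $O(1/n)$ and the first term dominates it. Let $M=\lceil2\sqrt n\,\eta^{1/q}\rceil$, and let $\rho_0$ be uniform on the standard basis of $\mathbb R^M$.

Let $\rho$ be $(1-\eta)\rho_0$ plus an atom of mass $\eta$ at $\theta/\sqrt M$. Let $g$ equal $\eta^{-1/p}$ at the atom and zero elsewhere. Then $f_*=(\eta^{1/q}/M)\sum_j\theta_j\psi_j$, where $\psi_j(\mathbf x)=\sqrt Mx_j$. The atom is absent from all $N$ inputs with a probability that is at least $1/2$ and does not depend on $\theta$. On that event Lemma 4 applies with $\rho_0$. Since $\rho\ge\rho_0/2$, the risk is at least
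$$\frac{\eta^{2/q}}{16M}\ge\frac{\eta^{1/q}}{48\sqrt n}.$$

*Landmarks.* Let $\rho$ be uniform on $M=2m$ orthonormal vectors. Let $g$ equal $M^{1/p}$ at a uniformly random one of them and zero elsewhere. Then $f_*$ equals $M^{-1/q}$ at that vector. With probability at least $1/2$ the vector is not a landmark, and $\widehat f$ vanishes there. The risk is at least $M^{-1-2/q}/2\ge m^{-1-2/q}/8$.

### Proof of Theorem 5

For part (a), let $f_m=f_*-Pf_*$ and $t_1=t_0+m^{-1-2/q}$. By Lemma 3, Lemma 5 and Markov's inequality, the following hold together with probability at least $0.9$:
$$\|\alpha^0\|_1\lesssim1,\qquad\|v^0\|_{\mathcal H}\lesssim N^{-1/q},\qquad\|f_m\|_{\mathcal H}\lesssim m^{-1/q},$$
$$D_n\lesssim\ell/n,\qquad D_m\lesssim\ell/m,\qquad\|f_m\|_n\lesssim\|f_m\|_\rho.$$
The last bound is obtained conditionally on the landmarks. Because $f_m$ vanishes at the landmarks, $\|f_m\|_\rho^2\le D_m\|f_m\|_{\mathcal H}^2\lesssim\ell\,m^{-1-2/q}$.

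Apply Lemma 1 with $r=nt_0$ to the kernel $\langle P\phi(\cdot),P\phi(\cdot)\rangle$ and the function $Pv^0$. This gives $\alpha'$, supported on the labeled inputs, with
$$\|\widehat{\mathbf K}\alpha'-SPv^0\|_n^2\lesssim\frac{N^{-2/q}}{nt_0}\le t_0,\qquad\lambda\|\alpha'\|_1\lesssim\frac{N^{-1/q}}{\sqrt n}\le t_0 .$$
We also have $\lambda\le t_0$ and $\nu^2\lesssim\ell t_0$. On the event of Lemma 2, inequality (4) with $\alpha=\alpha^0+\alpha'$ therefore gives
$$\|\widehat f-f_*\|_n^2+\lambda\|\widehat\alpha\|_1\lesssim\ell t_1 .$$
Since $\|\widehat f\|_{\mathcal H}\le\|\widehat\alpha\|_1$,
$$\|\widehat f-f_*\|_\rho^2\le2\|\widehat f-f_*\|_n^2+D_n(1+\|\widehat\alpha\|_1)^2\lesssim\ell t_1+\ell^3nt_0t_1^2 .$$
The assumption $m\ge\sqrt n$ gives $nt_0t_1\le6$, which proves (a).

Part (b) adapts the classical comparison of linear and nonlinear estimators (Donoho and Johnstone 1994). Use the last construction in the proof of Theorem 4, now with $M=\lceil n^{q/(2q+2)}\rceil$, and condition on the inputs. Let $n_j$ be the number of labeled copies of the $j$th vector. Let $a_j$ be the total weight that the prediction at this vector gives to their labels.

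The variance of this prediction is at least $a_j^2/n_j$, read as zero when $n_j=0$. When the target sits at this vector, the squared bias is $M^{-2/q}(1-a_j)^2$. The average risk is therefore at least
$$\frac1M\sum_j\Big(\frac{(1-a_j)^2}{M^{1+2/q}}+\frac{a_j^2}{n_j}\Big)\ge\frac1M\sum_j\frac1{M^{1+2/q}+n_j}\ge\frac1{M^{1+2/q}+n/M},$$
where we first minimize over $a_j$ and then use convexity. The right side has order $n^{-(q+2)/(2q+2)}$.

## Conclusion

Positive semidefiniteness and a bounded diagonal are enough to improve both classical prediction rates of the Lasso, and we have determined the size of each improvement. For $L^p$ coefficient densities, we have also found the minimax risk up to constants as a joint function of labels, inputs and landmarks.

Our results are theoretical, and the lower bounds concern the worst bounded kernel, so a particular kernel may allow faster rates. One open direction is to find the corresponding trade-off under a prescribed eigenvalue decay. Another is to decide whether methods that read scattered kernel entries can reach the same accuracy with fewer evaluations than landmark methods.
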